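\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib,geometry}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\Op}{\mathcal{O}_p}
\newcommand{\um}{\underline{m}}
\newcommand{\un}{\underline{n}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{Two Eigenvector Equations: A Short Proof of the Convergence Rate in Distributed Matrix Factor Modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main convergence theorem of Jiang, Li and Gao (2026) for distributed estimation of the loading matrices in a matrix factor model. The rate and the rotation matrices are the same as theirs. A deterministic lemma reduces both PCA steps to the size of the local perturbations, and a moment calculation bounds those perturbations. No result from the factor model literature is used, and no limit of an eigenvalue, eigenvector or rotation matrix is identified. As a result, eigenvalues need not be distinct and the number of nodes may diverge. We make explicit two conventions that the original paper uses tacitly, and show by example that the theorem is false if either is dropped.
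\end{abstract}

\section{Introduction}

Factor models describe a large panel of time series through a few latent variables, usually estimated by principal component analysis (PCA); see \citet{SW02} and \citet{BN02}. For matrix-valued observations, \citet{WLC19} introduced a model with separate row and column loadings. \citet{CF23} estimated it by $\alpha$-PCA, and \citet{YHKZ22} sharpened the convergence rate for $\alpha=0$. For data held on several machines, \citet{FWWZ19} analyzed the procedure that averages the local spectral projectors and applies PCA once more.

\citet{JLG26}, hereafter JLG, combined these methods. Their main result, Theorem 1, states that the distributed estimator of the row loadings has mean squared error $\Op(1/(\um T)+1/p^2)$. Here $p$ is the number of rows, $T$ is the sample size, and $\um$ is the smallest number of columns on a node. Their theorems on the factors, the common component and asymptotic normality all use this result. Its proof has four layers. The local rate is imported from \citet{YHKZ22}. The limits of the local eigenvalues and rotation matrices, derived under distinct eigenvalues, are imported from \citet{CF23}. These limits yield the limit of the eigenvalues on the central server, and the global error is then expanded.

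This paper replaces the four layers, including the imported ones, by two lemmas. The limits serve only to bound the rotation matrices and to keep the $k$-th eigenvalue on the central server away from zero. We never bound a rotation matrix, because we work with its product with the loading matrix, which is close to an orthonormal frame. The eigenvalue is controlled by a one-line trace inequality.

Several ingredients are known. Defining the rotation through the eigenvector equation goes back to Stock and Watson and to \citet{BN02}. Among simplified treatments of the vector model, the closest are \citet{BN20} and \citet{B26}. The mean square bound of the former takes the Frobenius norm of the whole noise Gram matrix, which here would give $1/p$ in place of $1/p^2$. We bound its mean in operator norm and only its fluctuation in Frobenius norm, as is usual in arguments based on the Weyl and Davis--Kahan inequalities \citep{FLM13,B26}. Our Lemma~\ref{lem:det}(a) is a residual bound of the type in \citet{DK70}, and its absorption step has a counterpart in \citet{YHKZ22}. That an average of accurate projectors has an eigengap near one was observed by \citet{FWWZ19}.

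Our contribution has three parts. First, we obtain a complete proof whose only outside tools are Davydov's covariance inequality and textbook matrix inequalities. Second, the proof covers every $\alpha\ge-1$, repeated eigenvalues and a diverging number of nodes. Third, two counterexamples show why the assumptions must be read as we read them.

Section~\ref{sec:model} describes the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:end} concludes. Appendix A contains the whole proof, and Appendix B contains the counterexamples. We write $\|\cdot\|_2$, $\|\cdot\|_\F$ and $\|\cdot\|_1$ for the operator, Frobenius and maximum column sum norms, and $\|\cdot\|_{L^u}$ for the moment norm. The $l$-th row, column space and $k$-th largest eigenvalue of $A$ are $A^l$, $\col(A)$ and $\lambda_k(A)$. A bar denotes a time average. The constants $c,K>0$, and those implicit in $\lesssim$, do not depend on the dimensions, the sample size or any index.

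\section{Model and Methodology}\label{sec:model}

\subsection{Model Setting}

We observe the $p\times q$ matrices
\begin{equation}
Y_t=RF_tC^\top+E_t,\qquad t=1,\dots,T,
\end{equation}
with deterministic loadings $R\in\mathbb{R}^{p\times k}$ and $C\in\mathbb{R}^{q\times r}$, factors $F_t\in\mathbb{R}^{k\times r}$ and noise $E_t=(e_{t,lj})$. The numbers $k$ and $r$ are fixed and known. Fix $\alpha\ge-1$, and for any series $Z_t$ put $\wt Z_t=Z_t+(\sqrt{1+\alpha}-1)\ol Z$. For two conformable series,
\begin{equation}\label{eq:tilde}
\frac1T\sum_t\wt Z_t\wt N_t=\frac1T\sum_tZ_tN_t+\alpha\,\ol Z\,\ol N .
\end{equation}

\subsection{Estimation Procedure}

Split the columns into blocks $J_1,\dots,J_{s_1}$ of sizes $m_1,\dots,m_{s_1}$, so that node $i$ holds $Y_{it}=RF_tC_i^\top+E_{it}$. The nodes and the central server form, in turn,
\begin{equation}
\wh M_{R_i}=\frac1{pm_iT}\sum_t\wt Y_{it}\wt Y_{it}^\top
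\qquad\text{and}\qquad
\wh M_R=\frac1{ps_1}\sum_i\wh R_i\wh R_i^\top .
\end{equation}
Here $\wh R_i/\sqrt p$ consists of $k$ leading orthonormal eigenvectors of $\wh M_{R_i}$, with eigenvalues in the diagonal matrix $\wh V_{R_i}$. The estimator $\wh R$ and the matrix $\wh V_R$ are obtained from $\wh M_R$ in the same way. Applying this procedure to $Y_t^\top$, with $s_2$ blocks of sizes $n_1,\dots,n_{s_2}$, gives $\wh C$. Let $\um=\min_im_i$ and $\un=\min_in_i$.

\section{Theoretical Properties}\label{sec:theory}

The assumptions below are those of JLG, in their order. We write $\rho$ for their mixing coefficient and $\nu$ for their moment exponent $m$. Positive definiteness is understood uniformly, with eigenvalues at least $c$.

\begin{assumption}\label{a1}
The process $(F_t,E_t)$ is stationary, and its strong mixing coefficients satisfy $\sum_{h\ge1}\rho(h)^{1-2/\gamma}\le K$ for some $\gamma>2$.
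\end{assumption}

\begin{assumption}\label{a2}
$\E\|F_t\|_2^4\le K$, $\E e_{t,lj}=0$, $\E e_{t,lj}^8\le K$ and $\E[e_{t,lj}F_{t'}]=0$.
\end{assumption}

\begin{assumption}\label{a3}
The rows of $R$ and $C$ are bounded. The block Gram matrices $R_i^\top R_i/n_i$ and $C_i^\top C_i/m_i$ converge uniformly to positive definite limits.
\end{assumption}

\begin{assumption}\label{a4}
For all values of the free indices,\\
(a) $\|\E[E_tE_t^\top]\|_1\le Kq$ and $\|\E[E_t^\top E_t]\|_1\le Kp$;\\
(b) $\sum_{l',j'}|\E[e_{t,l'j}e_{t,lj'}]|\le K$;\\
(c) $\sum_{t',l''}\sum_{j'\ne j}|\cov(e_{t,lj}e_{t,l'j},\,e_{t',lj'}e_{t',l''j'})|\le K$;\\
(d) condition (c) also holds for the series $E_t^\top$.
\end{assumption}

\begin{assumption}\label{a5}
For some $\nu>2$ and $a,b\in(1,\infty)$ with $1/a+1/b=1$, the entries of $F_t$ are bounded in $L^{\nu a}$, and those of $E_tC/\sqrt q$, $R^\top E_t/\sqrt p$ and $R^\top E_tC/\sqrt{pq}$ are bounded in $L^{\nu b}$. The same holds with vectors of ones in place of $R$ and $C$.
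\end{assumption}

\begin{assumption}\label{a6}
The matrices $\E[\wt F_tC_i^\top C_i\wt F_t^\top]/m_i$ and $\E[\wt F_t^\top R_i^\top R_i\wt F_t]/n_i$ are positive definite.
\end{assumption}

Assumption~\ref{a6} is presupposed by Assumption 6 of JLG, which involves the inverse square roots of these matrices. We omit their further requirement of distinct eigenvalues. Assumption~\ref{a5} is read with two conventions:
\begin{enumerate}
\item[(C1)] Its exponent matches the mixing rate, that is, $\gamma\le\nu$.
\item[(C2)] It applies to the data on each node. We need only that the entries of $E_{it}C_i/\sqrt{m_i}$, and their analogues for the row blocks, are bounded in $L^{\nu b}$.
\end{enumerate}
JLG do not state these conventions, but they read their assumptions in this way. The proof of Lemma 3 in their Appendix A invokes Assumption 5 for block sums, and applies a mixing central limit theorem with the exponent $\nu$. Proposition~\ref{prop} shows that neither convention can be dropped. A related link between moments and mixing is explicit in Assumption 2 of \citet{HGT26}.

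With $S_i=(m_iT)^{-1}\sum_t\wt F_tC_i^\top C_i\wt F_t^\top$, the rotation matrices of JLG are
\begin{equation}\label{eq:H}
H_{R_i}=\frac1pS_iR^\top\wh R_i\wh V_{R_i}^{-1},\qquad
H_R=\frac1{ps_1}\sum_iH_{R_i}H_{R_i}^\top R^\top\wh R\,\wh V_R^{-1},
\end{equation}
and $H_{C_i}$, $H_C$ are their analogues for $Y_t^\top$. The following is Theorem 1 of JLG.

\begin{theorem}\label{thm1}
Suppose that Assumptions \ref{a1}--\ref{a6} hold with (C1)--(C2), and let $\um,\un,T\to\infty$. Let $s_1$ and $s_2$ be fixed or, more generally, let $s_1=o(\um\sqrt T)$ and $s_2=o(\un\sqrt T)$. Then $H_R$ and $H_C$ exist and are invertible with probability tending to one, and
\[
\frac1p\|\wh R-RH_R\|_\F^2=\Op\Big(\frac1{\um T}+\frac1{p^2}\Big),\qquad
\frac1q\|\wh C-CH_C\|_\F^2=\Op\Big(\frac1{\un T}+\frac1{q^2}\Big).
\]
The same bounds therefore hold in operator norm.
\end{theorem}

With a different rotation, the number of nodes can be arbitrary.

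\begin{theorem}\label{thm2}
Suppose that $\gamma\le4$. Replace $H_{R_i}$ in the definition of $H_R$ by $(R^\top R)^{-1}R^\top\wh R_i$, and likewise for $H_C$. Then Theorem~\ref{thm1} holds with no restriction on $s_1$ and $s_2$.
\end{theorem}

\begin{remark}
(i) JLG state no growth condition on $s_1$ and $s_2$. Their proof adds up one $\Op$ bound per node, which covers a fixed number of nodes.\\
(ii) Some growth condition is needed for \eqref{eq:H} even to be defined. Take $k=r=1$, $\alpha=0$, all loadings and factors equal to one, and independent random signs as noise. Then $\wh V_{R_i}=0$ with probability $2^{-pm_iT}$. If $s_1$ grows fast enough, this happens on some node with probability tending to one.
\end{remark}

\begin{proposition}\label{prop}
If either (C1) or (C2) is omitted, the rate in Theorem~\ref{thm1} can fail for every choice of $H_R$, even when $k=r=1$, $\alpha=0$, $s_1\le2$ and $s_2=1$.
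\end{proposition}

\section{Concluding Remarks}\label{sec:end}

The rate of the distributed estimator follows from the eigenvector equation, used once on the nodes and once on the central server, and from second moments of the local perturbations. Limits of the rotation matrices play no part in it. We have not treated the distributional theory of JLG, in which those limits appear, or their unit-root extension.

\begin{thebibliography}{99}
\bibitem[Bai and Ng(2002)]{BN02} Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. \emph{Econometrica}, 70, 191--221.
\bibitem[Bai and Ng(2020)]{BN20} Bai, J. and Ng, S. (2020). Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.
\bibitem[Barigozzi(2026)]{B26} Barigozzi, M. (2026). Principal component analysis for high-dimensional approximate factor models in time series: Assumptions, asymptotic theory, and identification. arXiv:2211.01921, version of October 2026.
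\bibitem[Chen and Fan(2023)]{CF23} Chen, E. Y. and Fan, J. (2023). Statistical inference for high-dimensional matrix-variate factor models. \emph{Journal of the American Statistical Association}, 118, 1038--1055.
\bibitem[Davis and Kahan(1970)]{DK70} Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. \emph{SIAM Journal on Numerical Analysis}, 7, 1--46.
\bibitem[Fan et al.(2013)]{FLM13} Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. \emph{Journal of the Royal Statistical Society B}, 75, 603--680.
\bibitem[Fan et al.(2019)]{FWWZ19} Fan, J., Wang, D., Wang, K. and Zhu, Z. (2019). Distributed estimation of principal eigenspaces. \emph{The Annals of Statistics}, 47, 3009--3031.
\bibitem[Hall and Heyde(1980)]{HH80} Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
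\bibitem[Hou et al.(2026)]{HGT26} Hou, W., Gao, Z. and Tsay, R. S. (2026). Supervised factor-augmented matrix regression with weak factors. arXiv:2611.08941.
\bibitem[Jiang et al.(2026)]{JLG26} Jiang, H., Li, Y. and Gao, Z. (2026). Split-and-conquer: Distributed factor modeling for high-dimensional matrix-variate time series. arXiv:2601.11091.
\bibitem[Stock and Watson(2002)]{SW02} Stock, J. H. and Watson, M. W. (2002). Forecasting using principal components from a large number of predictors. \emph{Journal of the American Statistical Association}, 97, 1167--1179.
\bibitem[Wang et al.(2019)]{WLC19} Wang, D., Liu, X. and Chen, R. (2019). Factor models for matrix-valued high-dimensional time series. \emph{Journal of Econometrics}, 208, 231--248.
\bibitem[Yu et al.(2022)]{YHKZ22} Yu, L., He, Y., Kong, X. and Zhang, X. (2022). Projected estimation for large-dimensional matrix factor models. \emph{Journal of Econometrics}, 229, 201--217.
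\end{thebibliography}

\section*{Appendix A: Proof of Theorems}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

The assumptions are invariant under transposition, so it suffices to treat $\wh R$. By Assumption~\ref{a3}, the eigenvalues of $R^\top R/p$ are eventually bounded away from zero and infinity. Put
\[
Q=R(R^\top R)^{-1/2},\qquad \Pi=I_p-QQ^\top,\qquad \delta^2=\frac1{\um T}+\frac1{p^2}.
\]
Since $p\ge\un$, we have $\delta\to0$.

\subsection*{A.1 Two lemmas}

The first lemma is deterministic. Part (a) concerns a node, and part (b) the central server. By a \emph{leading pair} $(U,V)$ of a symmetric matrix $M$ we mean that $MU=UV$, $U^\top U=I_k$ and $V=\operatorname{diag}(\lambda_1(M),\dots,\lambda_k(M))$.

\begin{lemma}\label{lem:det}
(a) Let $A$ and $\Delta$ be symmetric, with $\col(A)\subset\col(Q)$, $\lambda_k(A)\ge3c$ and $\|\Delta\|_2\le c$. If $(U,V)$ is a leading pair of $A+\Delta$, then $V$ is invertible and
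\[
\|U-AUV^{-1}\|_\F\le\|\Delta Q\|_\F/c .
\]
(b) For $i\le s$, let $U_i,B_i\in\mathbb{R}^{p\times k}$ satisfy $U_i^\top U_i=I_k$ and $\col(B_i)\subset\col(Q)$. Suppose that $d=(s^{-1}\sum_i\|U_i-B_i\|_\F^2)^{1/2}\le1/2$. If $(U,V)$ is a leading pair of $M=s^{-1}\sum_iU_iU_i^\top$ and $A=s^{-1}\sum_iB_iB_i^\top$, then $V$ is invertible and
\[
\|U-AUV^{-1}\|_\F\le4d .
\]
\end{lemma}

\begin{proof}
(a) Weyl's inequality gives $\lambda_k(A+\Delta)\ge2c$. The matrix $D=U-AUV^{-1}$ satisfies $\Pi D=\Pi U$, so
\[
DV=\Delta U=\Delta QQ^\top U+\Delta\Pi D .
\]
Hence $2c\|D\|_\F\le\|\Delta Q\|_\F+c\|D\|_\F$.

(b) The eigenvalues of $M$ are at most one, and the sum of the largest $k$ is at least $\tr(Q^\top MQ)$. Since $\Pi U_i=\Pi(U_i-B_i)$,
\[
k-1+\lambda_k(M)\ \ge\ \tr(Q^\top MQ)\ =\ k-\frac1s\sum_i\|\Pi U_i\|_\F^2\ \ge\ k-d^2 .
\]
Thus $\lambda_k(M)\ge3/4$. Expanding $B_i=U_i+(B_i-U_i)$ gives $\|M-A\|_\F\le2d+d^2\le3d$. Now use $U-AUV^{-1}=(M-A)UV^{-1}$.
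\end{proof}

The second lemma bounds the perturbation. By \eqref{eq:tilde}, $\wh M_{R_i}=A_i+\Delta_i$, where
\begin{equation}\label{eq:dec}
A_i=\frac{RS_iR^\top}p,\qquad
\Delta_i=\frac{Z_iR^\top+RZ_i^\top}{\sqrt p}+W_i+\alpha W_i^\circ,\qquad
Z_i=X_i+\alpha X_i^\circ\ol F^\top,
\end{equation}
and
\[
X_i=\frac{\sum_tE_{it}C_iF_t^\top}{\sqrt p\,m_iT},\quad
X_i^\circ=\frac{\ol E_iC_i}{\sqrt p\,m_i},\quad
W_i=\frac{\sum_tE_{it}E_{it}^\top}{pm_iT},\quad
W_i^\circ=\frac{\ol E_i\ol E_i^\top}{pm_i}.
\]
Note that $0\preceq W_i^\circ\preceq W_i$. If $z_t$ is a real function of $(F_t,E_t)$ and $u>2$, Davydov's inequality \citep[Corollary A.2]{HH80} states that $|\cov(z_t,z_{t+h})|\le8\rho(h)^{1-2/u}\|z_t\|_{L^u}^2$. Therefore
\begin{equation}\label{eq:dav}
\frac1T\var\Big(\sum_{t=1}^Tz_t\Big)\lesssim\|z_t\|_{L^u}^2\Big(1+\sum_{h=1}^T\rho(h)^{1-2/u}\Big).
\end{equation}
The last factor is bounded when $u=\gamma$. By the Cauchy--Schwarz inequality, it is $O(\sqrt T)$ whenever $1-2/u\ge\frac12(1-2/\gamma)$. Write $\kappa$ for its value at $u=4$. Then $\kappa\lesssim\sqrt T$ always, and $\kappa\lesssim1$ if $\gamma\le4$.

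\begin{lemma}\label{lem:mom}
Under Assumptions \ref{a1}--\ref{a5} with (C1)--(C2), uniformly in $i$,\\
(a) $\E\|X_i\|_\F^2+\E\|X_i^\circ\|_\F^2\lesssim1/(m_iT)$;\\
(b) $\|\E W_i\|_2\lesssim1/p$ and $\E\|W_i-\E W_i\|_\F^2\lesssim\kappa/(m_iT)$, so that $\E\|W_i\|_2^2\lesssim\kappa\delta^2$;\\
(c) $\E\|W_iQ\|_\F^2+\E\|W_i^\circ Q\|_\F^2\lesssim\delta^2$.
\end{lemma}

\begin{proof}
(a) The entries of $E_{it}C_iF_t^\top/\sqrt{m_i}$ and $E_{it}C_i/\sqrt{m_i}$ are centered by Assumption~\ref{a2}. They are bounded in $L^\gamma$ by Assumption~\ref{a5}, (C1)--(C2) and H\"older's inequality. By \eqref{eq:dav}, each of the $O(p)$ entries of $X_i$ and $X_i^\circ$ has second moment $\lesssim1/(pm_iT)$.

(b) The terms $j'=j$ of Assumption~\ref{a4}(b) show that the symmetric matrix $\E W_i$ has absolute row sums at most $K/p$. This gives the first bound.

For a deterministic unit vector $v$, put $\zeta_{tj}=\sum_{l'}v_{l'}e_{t,l'j}$ and $\xi_{lj}=\sum_te_{t,lj}\zeta_{tj}$. Then $(W_iv)_l=(pm_iT)^{-1}\sum_{j\in J_i}\xi_{lj}$. Using $2|v_{l'}v_{l''}|\le v_{l'}^2+v_{l''}^2$, symmetry and Assumption~\ref{a4}(c), we get, with $j,j'$ ranging over $J_i$,
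\[
\sum_{j\ne j'}|\cov(\xi_{lj},\xi_{lj'})|
\le\sum_{l',t,j}v_{l'}^2\sum_{t',l''}\sum_{j'\ne j}|\cov(e_{t,lj}e_{t,l'j},e_{t',lj'}e_{t',l''j'})|\le Km_iT .
\]
Adding the terms $j=j'$ and summing over $l$ gives
\begin{equation}\label{eq:Wv}
\E\|(W_i-\E W_i)v\|_2^2\lesssim\frac1{pm_iT}\Big(1+\max_{l,j}\frac{\var(\xi_{lj})}T\Big).
\end{equation}
If $v$ is a coordinate vector, then $e_{t,lj}\zeta_{tj}$ is bounded in $L^4$, so $\var(\xi_{lj})\lesssim T\kappa$ by \eqref{eq:dav}. Summing \eqref{eq:Wv} over the $p$ coordinate vectors proves the second bound.

(c) If $\gamma\le4$, this follows from (b), because $\kappa\lesssim1$ and $\|W_i^\circ\|_2\le\|W_i\|_2$.

Let $\gamma>4$, and let $v$ be a column of $Q$. By Assumption~\ref{a5} and (C1), $\zeta_{tj}$ is bounded in $L^\gamma$. So $e_{t,lj}\zeta_{tj}$ is bounded in $L^u$ with $1/u=1/8+1/\gamma$, and $1-2/u\ge\frac12(1-2/\gamma)$. By \eqref{eq:dav} and \eqref{eq:Wv},
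\[
\E\|W_iv\|_2^2\lesssim\frac1{p^2}+\frac1{pm_i\sqrt T}\lesssim\delta^2 .
\]
For $W_i^\circ$, put $\theta=(\gamma-4)/(\gamma-2)$, so that $(1-2/\gamma)(1-\theta/2)=1/2$ and $2\theta+\gamma(1-\theta)=4$. H\"older's inequality gives $\kappa\lesssim T^{\theta/2}$ and, together with \eqref{eq:dav},
\[
\E\ol\zeta_j^{\,4}\le(\E\ol\zeta_j^{\,2})^\theta(\E|\ol\zeta_j|^\gamma)^{1-\theta}\lesssim T^{-\theta}\lesssim1/\kappa .
\]
Hence $v^\top W_i^\circ v=(pm_i)^{-1}\sum_{j\in J_i}\ol\zeta_j^{\,2}$ has $L^2$ norm $\lesssim1/(p\sqrt\kappa)$. Since $\|W_i^\circ v\|_2^2\le\|W_i\|_2\,v^\top W_i^\circ v$, part (b) and the Cauchy--Schwarz inequality give $\E\|W_i^\circ v\|_2^2\lesssim\delta/p\le\delta^2$.
\end{proof}

\subsection*{A.2 Proof of Theorem 1}

\begin{proof}
\emph{The signal.} Let $f_t=\operatorname{vec}(F_t)$ and $\Gamma=T^{-1}\sum_tf_tf_t^\top+\alpha\ol f\,\ol f^\top$. Then $\E\|\Gamma-\E\Gamma\|_\F\to0$. Indeed, \eqref{eq:dav} with $u=\gamma$ gives $\E\|\ol f-\E\ol f\|_2^2\lesssim1/T$. It also applies to the entries of $f_tf_t^\top$ truncated at $T^{1/4}$, and the truncation costs $O(T^{-1/4})$ in $L^1$ by Assumption~\ref{a2}.

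By \eqref{eq:tilde}, each $S_i$ is a linear function of the single matrix $\Gamma$, whose coefficients are the bounded entries of $C_i^\top C_i/m_i$. Thus $\max_i\|S_i-\E S_i\|_2=o_p(1)$. By Assumptions \ref{a3} and \ref{a6}, there is $c>0$ such that
\begin{equation}\label{eq:sig}
\mathbb{P}\big(\min_i\lambda_k(A_i)\ge3c\big)\to1 .
\end{equation}

\emph{The perturbation.} Put $x_i=(1+\|\ol F\|_2)(\|X_i\|_\F+\|X_i^\circ\|_\F)$. By \eqref{eq:dec},
\[
\|\Delta_i\|_2\lesssim x_i+\|W_i-\E W_i\|_\F+\frac1p,\qquad
\|\Delta_iQ\|_\F\lesssim x_i+\|W_iQ\|_\F+\|W_i^\circ Q\|_\F .
\]
The factor $1+\|\ol F\|_2=\Op(1)$ is common to all nodes. Bounding a maximum of squares by their sum, we obtain from Lemma~\ref{lem:mom} and Markov's inequality
\[
\max_i\|\Delta_i\|_2^2=\Op\Big(\frac{s_1\kappa}{\um T}+\frac1{p^2}\Big)=o_p(1),\qquad
\frac1{s_1}\sum_i\|\Delta_iQ\|_\F^2=\Op(\delta^2).
\]

\emph{The two PCA steps.} Let $U_i=\wh R_i/\sqrt p$, $U=\wh R/\sqrt p$ and $B_i=RH_{R_i}/\sqrt p$. The definitions \eqref{eq:H} say precisely that
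\[
B_i=A_iU_i\wh V_{R_i}^{-1},\qquad
\frac{RH_R}{\sqrt p}=\Big(\frac1{s_1}\sum_iB_iB_i^\top\Big)U\wh V_R^{-1}.
\]
With probability tending to one, Lemma~\ref{lem:det}(a) applies on every node and gives $d=\Op(\delta)$. Lemma~\ref{lem:det}(b) then gives, again with probability tending to one,
\[
\frac1{\sqrt p}\|\wh R-RH_R\|_\F\le4d=\Op(\delta).
\]
When the left side is less than one, $RH_R$ has rank $k$, so $H_R$ is invertible.
\end{proof}

\subsection*{A.3 Proof of Theorem 2}

\begin{proof}
Now $B_i=QQ^\top U_i$ is the matrix closest to $U_i$ with columns in $\col(Q)$. The proof of \eqref{eq:sig} did not restrict $s_1$, and on that event $\|U_i-B_i\|_\F\le\sqrt k\,\|\Delta_i\|_2/c$ for every $i$. This follows from Lemma~\ref{lem:det}(a) if $\|\Delta_i\|_2\le c$, and from $\|\Pi U_i\|_\F\le\sqrt k$ otherwise. As $\kappa\lesssim1$, Lemma~\ref{lem:mom}(a)--(b) gives $s_1^{-1}\sum_i\|\Delta_i\|_2^2=\Op(\delta^2)$. Lemma~\ref{lem:det}(b) finishes the proof as before.
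\end{proof}

\section*{Appendix B: Counterexamples}

This appendix proves Proposition~\ref{prop} and is not used above. Take $k=r=s_2=1$ and $\alpha=0$, and let $R$ and $C$ be vectors of ones. In both examples $F_t\ge1$ is a fixed ergodic process with a finite fourth moment. Thus Assumptions \ref{a3} and \ref{a6} hold, and distinctness of eigenvalues is vacuous. Assumption~\ref{a5} will hold with $(\nu,a,b)=(3,4/3,4)$.

We first reduce the claim to a lower bound on $\Pi X_1$. Suppose that $\|W_i\|_2=\Op(\delta)$. We have $S_i\to\mu=\E F_t^2$, and $\|X_i\|_2^2\le S_i\|W_i\|_2$ by the Cauchy--Schwarz inequality. So $\|\Delta_i\|_2=o_p(1)$, whence $\wh V_{R_i}\to\mu$ and, with suitable signs, $Q^\top U_i\to1$ in probability. Applying $\Pi$ to the eigenvector equation gives
\[
\Pi U_i=(\mu^{-1}+o_p(1))\,\Pi X_i+\Op(\delta).
\]
Below, either $s_1=1$ and $U=\pm U_1$, or $s_1=2$, $X_2=-X_1/2$ and $U$ is proportional to $U_1+U_2$. Since $\min_H\|\wh R-RH\|_2/\sqrt p=\|\Pi U\|_2$, it suffices to show that $\|\Pi X_1\|_2$ is not $\Op(\delta)$. We will use that $\|y+z\|_2\ge\|y\|_2$ with probability at least $1/2$ when $y$ is symmetric and independent of $z$.

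\subsection*{B.1 Failure without (C1)}

Let $p=q=T$ and $s_1=1$, so that (C2) is automatic and $\delta=\sqrt2/T$. For $s\in\mathbb{Z}$, take mutually independent lengths $L_s$ and $p\times q$ matrices $G_s$ of independent random signs, with $\mathbb{P}(L_s\ge y)=y^{-9/4}$ for $y=1,2,\dots$. Put
\[
\tau(t)=\min\{s\le t:s+L_s>t\},\qquad F_t=(t-\tau(t)+1)^{1/4},\qquad E_t=G_{\tau(t)} .
\]
A union bound gives $\mathbb{P}(t-\tau(t)\ge h)\lesssim h^{-5/4}$, so $\E F_t^4<\infty$. On the event $\tau(h)>0$, the process from time $h$ on agrees with the one built from $(L_s,G_s)_{s\ge1}$ alone. Hence $\rho(h)\lesssim h^{-5/4}$, and Assumption~\ref{a1} holds with $\gamma=12$.

Given the lengths, the noise series at different positions are independent, symmetric and $\pm1$-valued. This gives Assumptions \ref{a2}, \ref{a4} and \ref{a5}. Since the noise is bounded, \eqref{eq:Wv} and \eqref{eq:dav} with $u=\gamma$ give $\|W_1\|_2=\Op(\delta)$.

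Let $\ell=\lceil T^{3/7}\rceil$, and let $s^*$ be the first $s\ge1$ with $L_s\ge\ell$. With probability tending to $2^{-9/4}$, we have $s^*\le T/2$, $\tau(\ell)>0$ and $L_{s^*}\ge2\ell$. Then $\tau(t)=s^*$ for $s^*+\ell\le t<s^*+2\ell$, so the coefficient of $G_{s^*}$ in $\sum_tF_tE_t$ is at least $\ell^{5/4}$. Also, $\|\Pi G_{s^*}C\|_2^2/(pq)\to1$ in probability. Conditioning on the lengths and using the symmetry of $G_{s^*}$, we obtain, with probability bounded away from zero,
\[
\|\Pi X_1\|_2\ge\frac{\ell^{5/4}}{2\sqrt q\,T}\gtrsim T^{1/28}\delta .
\]

\subsection*{B.2 Failure without (C2)}

Let $p=T^2$ and $m=T^3$, with two blocks of sizes $m$ and $2m$, so that $\delta=\sqrt2/T^2$. The data are independent over time, so (C1) holds with $\gamma=3$. Let $\mathbb{P}(F_t>y)=y^{-5}$ for $y\ge1$. Start from a $p\times m$ matrix of independent random signs. If $F_t>T^{1/5}$, choose one row uniformly and overwrite it with copies of its first entry. Call the result $G_t$, and set $E_t=(G_t,\,-G_t,\,0_{p\times m})$. Then $X_2=-X_1/2$.

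The rows of $E_t$ sum to zero, and each column of $G_t$ consists of independent signs, so Assumption~\ref{a5} holds. Given $F_t$ and the choice of row, the rows of $G_t$ are independent and symmetric. Distinct entries in a row have unconditional covariance $1/(pT)=1/m$. This gives Assumptions \ref{a2} and \ref{a4}(a)--(b).

At most one row is overwritten at each time. Hence the sum in Assumption~\ref{a4}(c) has at most one nonzero term, which comes from the mirrored column and equals one. The sum in Assumption~\ref{a4}(d) has at most $2pm$ nonzero terms, each equal to $m^{-2}$. Both sums are bounded. Lemma~\ref{lem:mom}(b), whose proof does not use (C2), now gives $\|W_i\|_2=\Op(\delta)$.

With probability tending to $1-e^{-1}$, a row is overwritten at some time $t\le T$. The first such row contributes $\pm F_t/(\sqrt p\,T)$ to one coordinate of $X_1$, with a sign independent of all other contributions. So, with probability bounded away from zero,
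\[
\|\Pi X_1\|_2\ge\frac{T^{1/5}}{2\sqrt p\,T}\gtrsim T^{1/5}\delta .
\]
This proves Proposition~\ref{prop}.\qed

\end{document}
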